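\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,times,cite}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\title{\LARGE \bf Perfect-Information Dynamics from Delayed Payoffs:\\ The Revision Capacity of a Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study population games in which some leaders observe the payoff vector and the other agents receive it with delays. We show that $N$ agents who know the distribution of these delays can follow the evolutionary dynamics that they would follow under perfect information, in every game and under every Lipschitz learning rule. The error consists of an exponentially decaying transient and a zero-mean fluctuation of mean square at most $1/N$. The method is to act on deliberately aged payoffs. With Poisson clocks of rate $\Lambda$, it supports the revision rate $\lambda$ whenever, for every $r$, the fraction of agents with delay above $r$ is at most $(1-\lambda/\Lambda)e^{-\lambda r}$. For a class of rules that includes the normalized Smith and logit rules, no decentralized policy reproduces the dynamics at a higher rate, even on average over a time-varying schedule. When links have equal delays and the leaders are placed optimally, every strongly connected graph supports the same rate as the complete graph. Finally, $\delta$-passivity for unrestricted payoffs by itself imposes a speed limit of the same order on every decentralized policy.
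\end{abstract}

\section{Introduction}
Population games describe how many agents revise their strategies in response to payoffs \cite{sandholm}. They are used to design decentralized mechanisms for problems such as routing and multi-robot task allocation \cite{pzl}. Each agent carries a Poisson alarm clock and applies a learning rule when the clock rings. For suitable rules, the resulting dynamics converge to equilibrium in potential games \cite{sandholm}, in contractive games \cite{hs}, and in $\delta$-antipassive dynamic games \cite{fox,pms}. These results require every agent to know the current payoffs.

Park \cite{park} asked what happens when the agents must estimate the payoffs over a communication graph, for instance from a set of leaders who observe them. For task allocation games, that work shows that the long-run distance to equilibrium vanishes as the revision rate tends to zero. It proposes a decreasing rate, and leaves open how to optimize the rate and how to design the graph. Behind these questions lies a more basic one: how much of the perfect-information theory can a network preserve, and at what revision rate?

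We show that a network with leaders can preserve the mean dynamics themselves, up to a sharp rate that does not depend on the game. The reason is that the perfect-information dynamics are already made of old decisions. At revision rate $\lambda$, a fraction $e^{-\lambda r}$ of the agents has not revised during the last $r$ time units, and these agents have no use for the payoffs of that period. If the agents far from the leaders take over this role, the communication delay is absorbed into a waiting time that the model already contains.

Earlier work counters delay by slowing or changing the dynamics, within a given class of games. The authors of \cite{fischer} obtain convergence in routing games when the migration rate is small relative to the delay and to the slopes of the costs. The work of \cite{tuning} uses a decreasing revision rate in contractive games with transition delays. The authors of \cite{kld} introduce a regularized rule whose parameter is updated repeatedly, and \cite{bezerra} studies that rule in finite task allocation games, with the parameter set to the equilibrium. Delay-dependent step sizes for zero-sum games are analyzed in \cite{ao}. Several of these works allow every agent to be delayed, whereas we need leaders. In return, we need no structure on the game, keep the prescribed dynamics, and prove matching impossibility results.

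Some of our ingredients have precedents. It is known that spreading delays can suppress oscillations \cite{atay}, and that randomization can reduce herding on stale information \cite{mitzenmacher,marecek}. The distribution of ages that we use is the one in the decomposition of an exponential random variable by Gaver and Lewis \cite{gaver}. Exact cancellation of a delay is also the aim of the Smith predictor \cite{predictor}, which needs a model of the plant. Our policy uses no model of the game. Our contributions are as follows.
\begin{itemize}
\item We define the \emph{revision capacity} $\lambda^\ast$ of a network and construct a policy that reproduces the perfect-information dynamics at every rate up to $\lambda^\ast$. For decisive rules (Definition~\ref{def:decisive}), we characterize all rate schedules that any decentralized policy can reproduce, and show that the constant schedule $\lambda^\ast$ has the largest average (Theorem~\ref{thm:capacity}). In Lipschitz games, global asymptotic stability under perfect information then carries over to large networked populations at a constant rate (Corollary~\ref{cor:stability}).

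\item For equal link delays, we solve the problem of maximizing the capacity over graphs and leader sets of a given size. The optimum is attained on every strongly connected graph (Theorem~\ref{thm:topology}).

\item We prove a speed limit for every decentralized policy that is $\delta$-passive for unrestricted payoffs, whether or not it imitates a learning rule (Theorem~\ref{thm:speed}).
\end{itemize}

Section~\ref{sec:problem} introduces the model, Section~\ref{sec:analysis} presents the policy and the results, and Section~\ref{sec:examples} works out two examples. The proofs are in the Appendix.

\section{Preliminaries and Problem Description}\label{sec:problem}
Each of $N$ agents selects one of $n\ge2$ strategies. The \emph{population state} $X(t)$ lists the fractions of agents using each strategy, and lies in $\mathbb X=\{x\in\mathbb R^n_+\mid\sum_ix_i=1\}$. The payoff vector $p(t)$ takes values in a set $\mathbb P\subseteq\mathbb R^n$. We write $\|\cdot\|$ for the Euclidean norm and $[a]_+=\max\{a,0\}$.

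\subsection{Game Model}
Our main theorem allows the payoffs to depend on the past in any way. When discussing convergence, we use the model
\begin{align}\label{eq:game}
\dot q=\mathcal G(q,x),\qquad p=\mathcal H(q,x),
\end{align}
where $\mathcal G$ and $\mathcal H$ are Lipschitz. The game state $q$ is confined to a compact box $\mathbb Q$: any component of $\dot q$ that points out of the box is set to zero. In the finite population, the input is $x=X(t^-)$. Static games are the case in which $\mathbb Q$ is a point.

\begin{example}\label{ex:tag}
In a task allocation game \cite{pzl,park}, we have $\mathbb Q=[0,q_{\max}]^n$, $p=q$, and $\mathcal G_i=w_i-\mathcal F_i(q_i,x_i)$ with $w_i>0$. We take $\mathcal F_i$ to be continuously differentiable on $[0,q_{\max}]\times\mathbb R_+$ and to vanish when $q_ix_i=0$. When both arguments are positive, both partial derivatives are positive, and $\mathcal F_i\to\infty$ as $x_i\to\infty$. We assume that there are $\bar q<q_{\max}$ and $x^\ast\in\mathbb X$ with $\mathcal F_i(\bar q,x_i^\ast)=w_i$ for all $i$, and we set $q^\ast=(\bar q,\dots,\bar q)$.
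\end{example}

\subsection{Learning Rule and Evolutionary Dynamics Model}
A \emph{learning rule} is a Lipschitz map $\rho$ from $\mathbb P\times\mathbb X$ to the row-stochastic matrices. Its entry $\rho_{ji}$ is the probability that a revising $j$-strategist selects $i$. Put $\mathcal B(p,z)=\rho(p,z)^Tz$ and $\mathcal V(p,z)=\mathcal B(p,z)-z$. Under perfect information, the large-population limit is the \emph{evolutionary dynamics model (EDM)}
\begin{align}\label{eq:edm}
\dot z(t)=\lambda(t)\big(\mathcal B(p(t),z(t))-z(t)\big).
\end{align}
The \emph{schedule} $\lambda(t)\ge0$ is a prescribed right-continuous function. The \emph{perfect-information loop} consists of \eqref{eq:game} and \eqref{eq:edm} with $x=z$.

The EDM is unchanged if we divide the switching probabilities by a constant and multiply $\lambda$ by it. An upper bound on $\lambda$ therefore needs a normalization.

\begin{definition}\label{def:decisive}
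A rule is \emph{decisive} if there is a strategy $i$ such that, for every $\varepsilon>0$, some $p^0,p^1\in\mathbb P$ satisfy $\rho_{ii}(p^0,z)\ge1-\varepsilon$ and $\rho_{ji}(p^1,z)\le\varepsilon$ for all $j$ and $z$.
\end{definition}

\begin{example}\label{ex:rules}
The \emph{normalized Smith rule} is $\rho_{ji}=\phi(p_i-p_j)$ for $i\ne j$, where $\phi(u)=\min\{[u]_+/q_{\max},1\}/(n-1)$. On $[0,q_{\max}]^n$ it is the usual Smith rule. It is decisive on this box and on $\mathbb R^n$: take $p^0=0$, $p^1_i=0$, and $p^1_j=q_{\max}$ for $j\ne i$. The logit rule $\rho_{ji}=e^{p_i}/\sum_le^{p_l}$ is decisive on $\mathbb R^n$.
\end{example}

A rule is \emph{Nash stationary} if $\mathcal V(p,z)=0$ exactly when $z$ is supported on the largest entries of $p$. A \emph{$\delta$-storage function} is a continuously differentiable $\mathcal S(p,z)\ge0$ with
\begin{align}\label{eq:storage}
\nabla_p\mathcal S=\mathcal V,\qquad \nabla_z^T\mathcal S\,\mathcal V\le0,
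\end{align}
such that $\mathcal S$, $\mathcal V$, and $\nabla_z^T\mathcal S\,\mathcal V$ have the same zeros. The normalized Smith rule is Nash stationary and has the $\delta$-storage function $\sum_{i,j}z_j\int_0^{p_i-p_j}\phi(u)\,\mathrm du$ \cite{hs,pms}.

\subsection{Payoff Vector Estimation and Stochastic Alarm Clock}
Agent $k$ has a \emph{latency} $d_k\in[0,\infty)$. At time $t$, it can know the payoffs on $[0,t-d_k]$ and no later ones. Agents with $d_k=0$ are \emph{leaders}. If each link of a communication graph has delay $\tau>0$, then $d_k$ is $\tau$ times the distance from the leader set to $k$. No estimator can deliver a payoff sooner, and relaying along shortest paths delivers it this soon. Let
\begin{align*}
D(r)=\tfrac1N\,\big|\{k\mid d_k>r\}\big|,\qquad r\ge0.
\end{align*}

The agents can change strategy only at the rings of independent Poisson clocks of rate $\Lambda>0$. We distinguish this physical rate from the rate $\lambda(t)\le\Lambda$ of the EDM that they try to follow.

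\begin{definition}\label{def:policy}
Under a \emph{decentralized policy}, an agent $k$ whose clock rings at time $t$ draws its strategy from a vector $c^{(k)}(t)\in\mathbb X$. This vector is a measurable function of $t$, the payoffs on $[0,t-d_k]$, the initial strategies, a shared random seed, and the ring times and random numbers of all agents before $t$.
\end{definition}

This class allows arbitrary memory, computation, and messages over the graph. It also allows slower or time-varying clocks, since an agent may ignore a ring.

For a deterministic Borel trajectory $p(\cdot)$, the \emph{mean response} $x(t)=\mathrm E\,X(t)$ satisfies
\begin{align}\label{eq:mean}
\dot x=\Lambda(c-x),\qquad c(t)=\tfrac1N\textstyle\sum_k\mathrm E\,c^{(k)}(t).
\end{align}
A policy \emph{reproduces} the EDM if, for all initial strategies and all such $p(\cdot)$, its mean response is the solution of \eqref{eq:edm} with $z(0)=X(0)$. We ask when this is possible.

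\section{Convergence Analysis and Revision Rate Design}\label{sec:analysis}
For $0\le r\le t$, define
\begin{align*}
W_t(r)=\Big(1-\frac{\lambda(t)}{\Lambda}\Big)\exp\Big(-\int_{t-r}^t\lambda(s)\,\mathrm ds\Big).
\end{align*}
We call a schedule \emph{feasible} if
\begin{align}\label{eq:feasible}
D(r)\le W_t(r)\quad\text{for all }0\le r\le t.
\end{align}
The \emph{revision capacity} $\lambda^\ast$ is the largest $\lambda\in[0,\Lambda]$ such that
\begin{align}\label{eq:capacity}
D(r)\le(1-\lambda/\Lambda)\,e^{-\lambda r}\quad\text{for all }r\ge0.
\end{align}
It is positive exactly when there is at least one leader.

\subsection{Acting on Aged Payoffs}
The agents agree on a time origin and on a point $z(0)\in\mathbb X$, which need not equal $X(0)$. Let $z(t)$ solve \eqref{eq:edm} along the realized payoffs. Put $b(t)=\mathcal B(p(t),z(t))$ and $b(-\infty)=z(0)$. Agent $k$ can compute $b$ on $[0,t-d_k]$. Alternatively, the leaders can compute $b$ and relay it.

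Assign to agent $k$ the interval of quantiles occupied by its latency,
\begin{align*}
I_k=\Big(\tfrac1N|\{l\mid d_l<d_k\}|,\ \tfrac1N|\{l\mid d_l\le d_k\}|\Big].
\end{align*}
For $u\in(0,1]$, define the \emph{age}
\begin{align*}
A_t(u)=\min\{r\in[0,t]\mid 1-W_t(r)\ge u\},
\end{align*}
with $\min\emptyset=\infty$.

\medskip\noindent\textbf{Aging policy.} When its clock rings at time $t$, agent $k$ draws $u$ uniformly from $I_k$, and then draws its strategy from $b(t-A_t(u))$.\medskip

The policy thus often discards the newest information that an agent has.

\begin{theorem}\label{thm:capacity}
Consider a learning rule and a schedule with values in $[0,\Lambda]$.

(a) If the schedule is feasible, then the aging policy is decentralized. For every predictable payoff process with values in $\mathbb P$, including one generated in feedback with $X$,
\begin{align}\label{eq:tracking}
X(t)-z(t)=e^{-\Lambda t}\big(X(0)-z(0)\big)+\eta(t),
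\end{align}
where $\mathrm E\,\eta(t)=0$ and $\mathrm E\|\eta(t)\|^2\le1/N$ for all $t\ge0$. In particular, with $z(0)=X(0)$ the policy reproduces the EDM.

(b) If the rule is decisive and some decentralized policy reproduces the EDM, then the schedule is feasible.

(c) A constant schedule $\lambda$ is feasible if and only if $\lambda\le\lambda^\ast$. Every feasible schedule satisfies
\begin{align*}
\limsup_{T\to\infty}\frac1T\int_0^T\lambda(t)\,\mathrm dt\le\lambda^\ast.
\end{align*}
\end{theorem}
\medskip

The proof is in Appendix~\ref{app:capacity}. The bound $1/N$ is of the order of the sampling variance of $N$ independent agents. It does not depend on time, on the game, or on the network. Most individual agents act late, but the mean population state has no lag at all.

\begin{remark}
Part (a) needs only upper bounds on the latencies, so it covers time-varying graphs with guaranteed delivery times. If the leaders share a noisy or sampled payoff signal, it applies with that signal as $p$.
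\end{remark}

\begin{remark}\label{rem:anchor}
Suppose that $0<\lambda\le\lambda^\ast$ is constant and that $\rho$ depends only on $p$, as in \cite{park}. Then the same mean response can be obtained without solving \eqref{eq:edm}. Agent $k$ draws $u\in I_k$ once, sets
\begin{align*}
a=\frac1\lambda\Big[\ln\frac{1-\lambda/\Lambda}{1-u}\Big]_+,
\end{align*}
and uses the estimate $\hat p^{(k)}(t)=p(t-a)$. It also stores an \emph{anchor} strategy $j$, initially drawn from $z(0)$. At rings before time $a$, it plays the anchor. At later rings, it plays $i$ with probability $\rho_{ji}(\hat p^{(k)}(t))$, and makes $i$ its new anchor with probability $\lambda/\Lambda$.

For deterministic $p$ and $t\ge a$, the forward equation of the anchor is \eqref{eq:edm} delayed by $a$. The anchor therefore has law $z(t-a)$, and the strategy played has law $b(t-a)$, as under the aging policy. For the logit rule, the anchor has no effect after time $a$: the agent applies the unmodified rule to an older payoff.
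\end{remark}

\subsection{Convergence to Equilibrium State}
Theorem~\ref{thm:capacity} transfers stability results from the perfect-information loop to the network.

\begin{corollary}\label{cor:stability}
Let $\lambda\in(0,\Lambda]$ be constant. Suppose that a compact set $\mathbb A\subseteq\mathbb Q\times\mathbb X$ is globally asymptotically stable for the perfect-information loop. Then there are constants $\omega_T$ and $C_T$, with $\omega_T\to0$ as $T\to\infty$, such that the aging policy satisfies
\begin{align*}
\mathrm E\,\mathrm{dist}\big((q(t),X(t)),\mathbb A\big)\le\omega_T+C_T\big(N^{-1/2}+e^{-\Lambda(t-T)}\big)
\end{align*}
for all $t\ge T>0$, all $N$, all initial conditions, and all networks with $\lambda^\ast\ge\lambda$.
\end{corollary}

Thus the expected distance to $\mathbb A$ tends to zero as $t$ and $N$ grow, in either order, while $\lambda$ stays fixed. The proof is in Appendix~\ref{app:stability}.

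The hypothesis holds for the normalized Smith rule in every continuously differentiable contractive game, with $\mathbb A$ the set of Nash equilibria \cite{hs}. Here contractive means that $(x-y)^T(\mathcal H(x)-\mathcal H(y))\le0$ for all $x,y\in\mathbb X$, which includes symmetric zero-sum matrix games of any payoff scale. The hypothesis also holds in Example~\ref{ex:tag}, with $\mathbb A=\{(q^\ast,x^\ast)\}$, for every Nash stationary rule that has a $\delta$-storage function. We verify this in Lemma~\ref{lem:tag}.

\subsection{Communication Topology}
Suppose that every link has delay $\tau$, and that we may choose the graph and $m$ leaders. One would expect well-connected graphs to have larger capacity. With the best choice of leaders, they do not.

\begin{theorem}\label{thm:topology}
Let $1\le m<N$ and $\alpha=m/N$. Let $\bar\lambda\in(0,\Lambda)$ be the unique solution of
\begin{align}\label{eq:lambdabar}
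(1-\bar\lambda/\Lambda)\,e^{-\bar\lambda\tau}=1-\alpha.
\end{align}
On every strongly connected directed graph with $N$ vertices and link delay $\tau$, the maximum of $\lambda^\ast$ over all sets of $m$ leaders equals $\bar\lambda$. Moreover,
\begin{align}\label{eq:bounds}
\frac{\alpha}{\tau+1/\Lambda}\le\bar\lambda\le\frac{-\ln(1-\alpha)}{\tau+1/\Lambda}.
\end{align}
\end{theorem}
\medskip

The proof, in Appendix~\ref{app:topology}, constructs an optimal leader set from any spanning tree. The optimal capacity depends on the fraction of leaders, and not on the size, diameter, or degrees of the graph.

\subsection{Speed Limit for Passive Policies}
One might hope to go faster by giving up exact reproduction and keeping only $\delta$-passivity, the property on which the convergence results of \cite{fox,pms,park} rest. In this subsection we take $\mathbb P=\mathbb R^n$.

We call a policy \emph{$\delta$-passive} if, for all initial strategies and every $p(0)$, there is a finite $\beta$ such that its mean response satisfies
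\begin{align}\label{eq:passive}
\int_0^T\dot p^T(t)\,\dot x(t)\,\mathrm dt\ge-\beta
\end{align}
for all $T\ge0$ and all Lipschitz payoff trajectories starting at $p(0)$. A policy that reproduces a constant-rate EDM with a $\delta$-storage function is $\delta$-passive, with $\beta=\lambda\mathcal S(p(0),X(0))$.

Define
\begin{align*}
R(r)=\tfrac1N\textstyle\sum_k\big(1-e^{-\Lambda[r-d_k]_+}\big).
\end{align*}
This is the expected fraction of agents that can both hear of an event and revise within time $r$ of it.

\begin{theorem}\label{thm:speed}
Consider a $\delta$-passive decentralized policy and its mean response $x$ to a Lipschitz payoff trajectory.

(a) For all $t\ge0$ and $r>0$,
\begin{align*}
\tfrac12\|x(t+r)-x(t)\|_1\le R(r).
\end{align*}

(b) If $x_i(0)=1$ and $x_i(t)\le Ce^{-\gamma t}$ for some $i$, some $\gamma>0$, and all $t\ge0$, then
\begin{align*}
\gamma\le8\ln(2C)\,\lambda^\ast.
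\end{align*}
\end{theorem}
\medskip

The proof is in Appendix~\ref{app:speed}. Part (a) says that a passive population can never move faster than it can react to news. This holds even when the payoffs have been constant for a long time and every agent knows them. In particular, without leaders, the mean response of a $\delta$-passive policy is constant.

Part (b) is tight up to its numerical factor. Take the aging policy with the normalized Smith rule, $\lambda=\lambda^\ast$, and $z(0)=X(0)$. It is $\delta$-passive, and under the payoff $p^1$ of Example~\ref{ex:rules} it achieves $C=1$ and $\gamma=\lambda^\ast$.

Theorems~\ref{thm:capacity}(b) and \ref{thm:speed} limit reproduction and passivity. They do not exclude faster convergence in a particular game.

\section{Examples}\label{sec:examples}
\subsection{Newest Payoffs Versus Aged Payoffs}
Consider the two-strategy congestion game $p=-\kappa x$ with the logit rule. Let a fraction $\alpha\in(0,1/2)$ of the agents be leaders, and let the rest have latency $\tau$. Suppose first that every agent applies the rule to its newest payoff. The large-population dynamics are
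\begin{align*}
\dot x_1(t)=\Lambda\big(\alpha\sigma(t)+(1-\alpha)\sigma(t-\tau)-x_1(t)\big),
\end{align*}
where $\sigma=1/(1+e^{\kappa(2x_1-1)})$. The characteristic equation at $x_1=1/2$ is
\begin{align*}
\frac{2(s+\Lambda)}{\kappa\Lambda}+\alpha+(1-\alpha)e^{-s\tau}=0.
\end{align*}
The zeros of $\alpha+(1-\alpha)e^{-s\tau}$ have real part $\tau^{-1}\ln\frac{1-\alpha}{\alpha}>0$. By Hurwitz's theorem, for every clock rate $\Lambda$, the equilibrium is unstable once $\kappa$ is large enough.

With the same clocks and the aged payoffs of Remark~\ref{rem:anchor}, the dynamics are $\dot x_1=\lambda^\ast(\sigma-x_1)$. They are globally stable for every $\kappa>0$.

\subsection{A Network with Ten Percent Leaders}
Take $N=3000$, $m=300$, and $\tau=\Lambda=1$, in line with the simulations of \cite{park}. If every follower hears directly from a leader, then \eqref{eq:lambdabar} gives $\lambda^\ast\approx0.052$. About half of the leaders' choices then use the current payoff, and the others use an age below $1$. The followers use an age of $1$ plus an exponential variable of rate $\lambda^\ast$.

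A directed ring in which every tenth agent is a leader has the same capacity. If the $300$ leaders are instead consecutive on the ring, then $D(r)\ge1/3000$ for $r<2700$. This gives $\lambda^\ast\le\ln(3000)/2700<0.003$, so placement matters even though topology does not.

\section{Conclusion}
We showed that the delays in a network with leaders can be hidden inside the waiting times of strategy revision. Up to the revision capacity, the mean population state follows the perfect-information dynamics exactly, in every game. Under the criterion of exact reproduction, and for decisive rules, this identifies the best average revision rate and the best topology. Our policy requires leaders who observe the whole payoff vector, and it relays their observations instead of averaging them. Two natural next problems are to treat agents who observe only the payoff of their own strategy, and to find the best constant in Theorem~\ref{thm:speed}(b).

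\appendix
\subsection{Proof of Theorem~\ref{thm:capacity}}\label{app:capacity}
Write $\theta(t)=\lambda(t)/\Lambda$ and $K(s,t)=\exp(-\int_s^t\lambda)$, so that $W_t(r)=(1-\theta(t))K(t-r,t)$.

\emph{Part (a).} We first check that each agent has the information it needs. Let $u\in I_k$, and let $r\le t$ satisfy $r<d_k$. Every agent with latency at most $r$ has latency less than $d_k$, so $1-D(r)$ is at most the left endpoint of $I_k$. By \eqref{eq:feasible},
\begin{align*}
1-W_t(r)\le1-D(r)<u.
\end{align*}
Hence $A_t(u)\ge d_k$. Since $b(s)$ depends only on the payoffs on $[0,s]$, the policy is decentralized, with
\begin{align*}
c^{(k)}(t)=\frac1{|I_k|}\int_{I_k}b(t-A_t(u))\,\mathrm du.
\end{align*}

The distinct intervals $I_k$ partition $(0,1]$, and each is shared by exactly $N|I_k|$ agents. Therefore
\begin{align*}
\bar c(t):=\frac1N\sum_kc^{(k)}(t)=\int_0^1b(t-A_t(u))\,\mathrm du.
\end{align*}
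For $u$ uniform on $(0,1]$, the age exceeds $r\in[0,t]$ with probability $W_t(r)$. Its law thus consists of an atom $\theta(t)$ at $0$, the density $(1-\theta(t))\lambda(t-r)K(t-r,t)$ on $(0,t)$, and an atom $(1-\theta(t))K(0,t)$ at $\infty$. On the other hand, variation of constants in \eqref{eq:edm} gives
\begin{align*}
z(t)=K(0,t)z(0)+\int_0^t\!\lambda(t-r)K(t-r,t)\,b(t-r)\,\mathrm dr.
\end{align*}
Comparing the two expressions, we obtain, pathwise and for almost every $t$,
\begin{align}\label{eq:key}
\bar c=\theta b+(1-\theta)z=z+\dot z/\Lambda.
\end{align}

At rate $\Lambda$, the strategy of agent $k$ is replaced by a draw from the predictable vector $c^{(k)}$. Hence
\begin{align*}
X(t)=X(0)+\Lambda\int_0^t(\bar c-X)\,\mathrm ds+M(t),
\end{align*}
where $M$ is a martingale. The rings occur at total rate $N\Lambda$, and each moves $X$ by a vector of squared norm at most $2/N^2$. The trace of the predictable quadratic variation of $M$ therefore grows at rate at most $2\Lambda/N$.

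By \eqref{eq:key}, $\mathrm d(X-z)=-\Lambda(X-z)\,\mathrm dt+\mathrm dM$. This gives \eqref{eq:tracking} with $\eta(t)=\int_0^te^{-\Lambda(t-s)}\,\mathrm dM(s)$. The integral has mean zero, and
\begin{align*}
\mathrm E\|\eta(t)\|^2\le\frac{2\Lambda}N\int_0^te^{-2\Lambda(t-s)}\,\mathrm ds\le\frac1N.
\end{align*}
If $p$ is deterministic and $z(0)=X(0)$, then $z$ is deterministic and $\mathrm E\,X=z$.

\emph{Part (b).} Fix $s\ge0$ and $\varepsilon\in(0,1)$. Take $i,p^0,p^1$ from Definition~\ref{def:decisive}, and start every agent at $i$. We compare two payoff trajectories. The first equals $p^0$ at all times. The second equals $p^0$ on $[0,s)$ and $p^1$ afterwards, and we mark its quantities with primes. By \eqref{eq:edm} and \eqref{eq:mean}, reproduction implies $c=\theta b+(1-\theta)z$ almost everywhere, and likewise for $c'$.

Along the first trajectory, $b_i\ge(1-\varepsilon)z_i$, so $\dot z_i\ge-\Lambda\varepsilon z_i$. Hence
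\begin{align*}
c_i(t)\ge(1-\varepsilon)e^{-\Lambda\varepsilon t}.
\end{align*}
Along the second, for $t\ge s$, we have $b_i'(t)\le\varepsilon$ and so $z_i'(t)\le K(s,t)+\varepsilon$. Hence
\begin{align*}
c_i'(t)\le W_t(t-s)+\varepsilon.
\end{align*}

An agent with $d_k>t-s$ has the same information at time $t$ in both cases, and its choice has the same law. Thus $c_i(t)-c_i'(t)\le1-D(t-s)$. Combining the three inequalities gives
\begin{align*}
D(t-s)\le W_t(t-s)+\varepsilon+1-(1-\varepsilon)e^{-\Lambda\varepsilon t}
\end{align*}
for almost every $t\ge s$. Both sides are right-continuous in $t$, so this holds for every $t\ge s$. Letting $\varepsilon\to0$ proves \eqref{eq:feasible}.

\emph{Part (c).} For constant $\lambda$, conditions \eqref{eq:feasible} and \eqref{eq:capacity} coincide, and the right side of \eqref{eq:capacity} is decreasing in $\lambda$. This proves the first claim.

For the second, let $\mu$ be the upper limit in the statement, attained along a sequence $T_j\to\infty$. Fix $r$ with $D(r)>0$. For $t\ge r$, feasibility gives
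\begin{align*}
\ln D(r)\le\ln\big(1-\lambda(t)/\Lambda\big)-\int_{t-r}^t\lambda(s)\,\mathrm ds.
\end{align*}
Average over $t\in[r,T_j]$ and apply Jensen's inequality to the logarithm. Since $\lambda$ is bounded, the averages of $\lambda(t)$ and of $\int_{t-r}^t\lambda$ tend to $\mu$ and $r\mu$. Therefore $D(r)\le(1-\mu/\Lambda)e^{-\mu r}$. This also holds when $D(r)=0$, so $\mu\le\lambda^\ast$. \hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor:stability}}\label{app:stability}
The pair $(q,z)$ obeys the equations of the perfect-information loop, except that $X$ replaces $z$ in $\mathcal G$ and $\mathcal H$. Let $(\tilde q,\tilde z)$ be the solution of the perfect-information loop that agrees with $(q,z)$ at time $t-T$, and let $\Delta$ be the distance between the two pairs.

Removing outward components of the velocities at the boundary of $\mathbb Q$ cannot increase $(q-\tilde q)^T(\dot q-\dot{\tilde q})$. By Lipschitz continuity, there is thus a constant $L$, depending only on the game, the rule, and $\lambda$, with
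\begin{align*}
\tfrac12\tfrac{\mathrm d}{\mathrm ds}\Delta^2\le L\Delta\big(\Delta+\|X-z\|\big).
\end{align*}
Gr\"onwall's inequality gives $\Delta(t)\le Le^{LT}\int_{t-T}^t\|X-z\|\,\mathrm ds$. By Theorem~\ref{thm:capacity}(a),
\begin{align*}
\mathrm E\|X(s)-z(s)\|\le\sqrt2\,e^{-\Lambda s}+N^{-1/2}.
\end{align*}

The same Gr\"onwall estimate shows that the perfect-information loop defines a continuous semiflow. On a compact state space, a globally asymptotically stable set attracts uniformly. Hence $\mathrm{dist}((\tilde q(t),\tilde z(t)),\mathbb A)\le\omega_T$, where $\omega_T\to0$ does not depend on the state at time $t-T$. The triangle inequality completes the proof. \hfill$\blacksquare$

\medskip
The next lemma is the passivity argument of \cite{pzl,park}, with the storage function used in \cite{park}. We include it to account for the constraint $q_i\le q_{\max}$.

\begin{lemma}\label{lem:tag}
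In Example~\ref{ex:tag}, suppose that the rule is Nash stationary and has a $\delta$-storage function. Then $(q^\ast,x^\ast)$ is globally asymptotically stable for the perfect-information loop, for every constant $\lambda>0$.
\end{lemma}
\begin{proof}
We first show that $(q^\ast,x^\ast)$ is the only rest point. At a rest point $(q,x)$, every strategy in use has the payoff $\hat q=\max_iq_i$. If $\hat q>\bar q$, then $\mathcal F_i(\hat q,x_i)\le w_i$ forces $x_i<x_i^\ast$ for every strategy in use, which is impossible. So all $q_i\le\bar q<q_{\max}$, and $\mathcal F_i(q_i,x_i)=w_i$ forces $x_i\ge x_i^\ast$ for all $i$. Hence $x=x^\ast$ and $q=q^\ast$.

For $q_i>0$, let $\chi_i(q_i)$ solve $\mathcal F_i(q_i,\chi_i(q_i))=w_i$, and put
\begin{align*}
\ell_i=\int_{\chi_i(q_i)}^{x_i}\big(\mathcal F_i(q_i,s)-w_i\big)\,\mathrm ds\ge0.
\end{align*}
The derivative $\partial\ell_i/\partial q_i$ has the sign of $\mathcal F_i-w_i$. Therefore $\dot\ell_i\le-\dot q_i\dot x_i$ while $0<q_i<q_{\max}$. Note that $q_i(t)>0$ for $t>0$.

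Consider a maximal interval on which $q_i<q_{\max}$ and which begins at a time $a>1$. Then $q_i(a)=q_{\max}$. If $\mathcal F_i<w_i$ at time $a$, then $q_i$ could not decrease just after $a$. If $\mathcal F_i>w_i$, then $q_i$ would be strictly decreasing just before $a$, which is also impossible. So $\mathcal F_i=w_i$ and $\ell_i=0$ at time $a$. Outside the intervals on which $q_i<q_{\max}$, we have $\dot q_i=0$ almost everywhere. Summing over the intervals gives $\int_1^T\dot q^T\dot x\,\mathrm dt\le\sum_i\ell_i|_{t=1}$ for all $T\ge1$.

By \eqref{eq:storage}, $\lambda\dot{\mathcal S}=\dot q^T\dot x+\lambda^2\nabla_z^T\mathcal S\,\mathcal V$. The nonpositive function $\nabla_z^T\mathcal S\,\mathcal V$ is therefore integrable along the trajectory. It is also uniformly continuous in time, so it tends to zero. Thus $\mathcal V=0$ on the $\omega$-limit set, and $x$ is constant along each complete trajectory in that set. For constant $x$, the scalar equation for $q_i$ has a unique rest point, which attracts $[0,q_{\max}]$ uniformly. Each such complete trajectory is hence a rest point, and the $\omega$-limit set is $\{(q^\ast,x^\ast)\}$.

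Near this point, $\lambda\mathcal S+\sum_i\ell_i$ is continuous, nonnegative, and nonincreasing, and it vanishes only at the rest point. This proves stability.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:topology}}\label{app:topology}
We need one leader set that covers many vertices at every radius simultaneously. For a single radius that covers the whole tree, this is essentially the covering bound of Meir and Moon \cite{meir}. The filling order below follows McNaughton's wrap-around rule \cite{mcnaughton}.

\begin{lemma}\label{lem:tree}
Consider a rooted tree with $N$ vertices, and positive integers $s_1,\dots,s_m$ with sum $N$. The vertices can be labeled so that
\begin{enumerate}
\item the multiset of labels is the union of the $m$ sets $\{0,\dots,s_i-1\}$, and
\item each vertex with label $j$ is at most $j$ edges below an ancestor with label $0$, where a vertex counts as its own ancestor.
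\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $m$. Assume that $s_1$ is the smallest of the integers. Let $v$ be a deepest vertex whose subtree has at least $s_1$ vertices, and label it $0$. The subtree of each child of $v$ has at most $s_1-1$ vertices. Write the $N-m$ positive labels in the list
\begin{align*}
s_1-1,\dots,1,\quad s_2-1,\dots,1,\quad\dots,\quad s_m-1,\dots,1.
\end{align*}
Equal entries are at least $s_1-1$ positions apart. So any $a\le s_1-1$ consecutive entries are distinct, and the $h$-th smallest of them is at least $h$.

Process the subtrees of the children of $v$ one at a time. Give a subtree with $a$ vertices the next $a$ entries of the list, or all remaining entries if there are fewer. Assign these entries in increasing order to its vertices in breadth-first order. The $h$-th vertex is at most $h$ edges below $v$, so condition 2) holds for it.

If the list is used up, then exactly $N-1-(N-m)=m-1$ vertices are unlabeled. We label them $0$ and are done. This always happens when $m=1$.

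Otherwise, the whole subtree of $v$ is labeled. The first block of the list is used up, because $v$ has at least $s_1-1$ proper descendants. The unused entries and the $m-1$ unused zeros then form sets $\{0,\dots,s_i'-1\}$ with $s_i'\ge1$, for $i=2,\dots,m$. Their total size is the number of vertices outside the subtree of $v$. These vertices form a rooted tree, to which we apply the induction hypothesis.
\end{proof}

For any $m$ leaders, $D(r)=1-\alpha$ on $[0,\tau)$. Letting $r\uparrow\tau$ in \eqref{eq:capacity} gives $\lambda^\ast\le\bar\lambda$.

For the reverse inequality, take a spanning tree whose edges point away from its root. Apply Lemma~\ref{lem:tree} with every $s_i$ equal to $\lfloor N/m\rfloor$ or $\lceil N/m\rceil$, and let the leaders be the $m$ vertices labeled $0$. The number of labels that are at most $j$ is
\begin{align*}
\textstyle\sum_i\min\{s_i,j+1\}=\min\{N,(j+1)m\}.
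\end{align*}
By \eqref{eq:lambdabar}, $1-\alpha\le e^{-\bar\lambda\tau}$. For $j\tau\le r<(j+1)\tau$, we therefore have
\begin{align*}
D(r)&\le[1-(j+1)\alpha]_+\le(1-\alpha)^{j+1}\\
&\le(1-\bar\lambda/\Lambda)e^{-\bar\lambda\tau(j+1)}\le(1-\bar\lambda/\Lambda)e^{-\bar\lambda r}.
\end{align*}
Hence $\lambda^\ast\ge\bar\lambda$. Finally, with $y=\bar\lambda(\tau+1/\Lambda)$, the left side of \eqref{eq:lambdabar} lies between $1-y$ and $e^{-y}$. This gives \eqref{eq:bounds}. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:speed}}\label{app:speed}
\emph{Part (a).} Let $\mathbf 1_J$ be the indicator vector of a set $J$ of strategies. For $B>0$, lower the payoffs of these strategies during $[t,t+r]$ by setting
\begin{align*}
p^B(s)=p(s)-B\min\{[s-t]_+,r\}\,\mathbf 1_J.
\end{align*}
This trajectory is Lipschitz and starts at $p(0)$. Its mean response $x^B$ agrees with $x$ on $[0,t]$.

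By \eqref{eq:mean}, $\|\dot x^B\|_1\le2\Lambda$. So $|\int_0^{t+r}\dot p^T\dot x^B\,\mathrm ds|$ is at most a constant $\beta'$ that does not depend on $B$. Applying \eqref{eq:passive} to $p^B$ gives
\begin{align}\label{eq:brake}
\mathbf 1_J^T\big(x^B(t+r)-x(t)\big)\le(\beta+\beta')/B.
\end{align}

Again by \eqref{eq:mean},
\begin{align*}
x(t+r)-x^B(t+r)=\int_t^{t+r}\!\Lambda e^{-\Lambda(t+r-s)}\big(c(s)-c^B(s)\big)\,\mathrm ds.
\end{align*}
The contribution of agent $k$ to $\mathbf 1_J^T(c(s)-c^B(s))$ is zero for $s\le t+d_k$, and is at most $1/N$ afterwards. Hence $\mathbf 1_J^T(x(t+r)-x^B(t+r))\le R(r)$. Adding \eqref{eq:brake} and letting $B\to\infty$ gives $\mathbf 1_J^T(x(t+r)-x(t))\le R(r)$. The maximum of the left side over $J$ is $\frac12\|x(t+r)-x(t)\|_1$.

\emph{Part (b).} Since $x_i(0)=1$, we have $C\ge1$. Put $T=\ln(2C)/\gamma$ and $\mu=1/(4T)$, so that $x_i(t)\le1/2$ for $t\ge T$. We claim that
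\begin{align}\label{eq:reaction}
1-R(r)\le e^{-\mu r}\quad\text{for all }r>0.
\end{align}
If $r\le2T$, let $h=\lceil T/r\rceil\le2T/r$. By part (a),
\begin{align*}
1/2\le x_i(0)-x_i(hr)\le hR(r),
\end{align*}
so $R(r)\ge\mu r\ge1-e^{-\mu r}$. If $r\ge2T$, then $C\le e^{\gamma r/2}$, and part (a) gives $1-R(r)\le x_i(r)\le e^{-\gamma r/2}$. Since $\ln(2C)>1/2$, we have $\gamma/2\ge\mu$. This proves \eqref{eq:reaction}.

By the definition of $R$, we have $D(r)\le1-R(r)\le e^{-\mu r}$. Also, $R(r)=(1-D(0))(1-e^{-\Lambda r})$ for small $r$. Letting $r\to0$ in \eqref{eq:reaction} yields $(1-D(0))\Lambda\ge\mu$, and hence $D(r)\le D(0)\le1-\mu/\Lambda$. The geometric mean of the two bounds on $D(r)$ gives
\begin{align*}
D(r)\le\sqrt{1-\mu/\Lambda}\;e^{-\mu r/2}\le\Big(1-\frac{\mu}{2\Lambda}\Big)e^{-\mu r/2}.
\end{align*}
Therefore $\lambda^\ast\ge\mu/2=\gamma/(8\ln(2C))$. \hfill$\blacksquare$

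\end{document}
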